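# The Value of One More Layer: Sample Complexity and a Margin Hierarchy for Best-Fit SVMs and Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Support-vector machines (SVMs) can learn from small image sets when their kernel takes the maximum similarity over a group of transformations. Such a best-fit kernel maximizes once, whereas a convolutional neural network (CNN) maximizes at every spatial scale. We determine what the additional layers cost and what they provide. We study models with norm-bounded weights, any number of channels, $L$ layers of maximization and pool size $k$, a class that contains both nested best-fit SVMs and max-pooling CNNs. For fixed $L$ and small $\gamma$, the worst-case number of samples needed to learn to constant error with margin $\gamma$ is of order $(\ln k)^L/\gamma^2$, up to powers of $\ln(1/\gamma)$. We then construct deformable-template tasks on which an $L$-layer best-fit kernel is positive definite at every sample size, and its SVM attains a constant margin from one sample per class. Any model in the class with $j<L$ layers and polynomially larger pools, built on arbitrary features chosen independently of the template, has margin at most $(\ln k)^{-(L-j)/2+o(1)}$. Margins therefore form a strict hierarchy in depth.

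## 1 Introduction

When labeled images are scarce, prior knowledge has to do the work of data. Liu, Kumar, Zhou and Liu [1] proposed to give SVMs three kinds of knowledge found in CNNs: invariance, locality and composition. For invariance they used the *best-fit* kernel $\max_T K_{base}(TX,Z)$, and proved that it is positive definite with high probability on small Gaussian samples. For locality and composition they stacked sums and powers of local kernels inside $K_{base}$.

Their kernel takes a single maximum, however many layers the base kernel has. A CNN takes one at every scale, so that the parts of an object, and the parts of those parts, can be aligned separately. Can one maximum over a sufficiently rich base kernel replace this? If it cannot, can a model that maximizes repeatedly still be learned from few samples?

Our first result answers the second question. For norm-bounded models of any width, each layer of maximization over $k$ transformations multiplies the worst-case sample complexity by about $\ln k$ (Theorem 1). The upper bound holds for every data distribution and applies to best-fit SVMs whose Gram matrices are indefinite. The lower bound shows that the logarithms do multiply across layers.

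Our second result answers the first question negatively at every depth (Theorem 2). We construct tasks in which a stroke is deformed at $L$ scales. An SVM with $L$ nested maxima solves them from two samples with margin $1/20$, and its training problem is convex for every sample size. With even one layer fewer, the margin tends to zero unless the pools grow superpolynomially. The competing model may know the transformation group, use any fixed features and any number of channels, and be trained on unlimited data.

Finally, the gap becomes polynomial in the image size when the depth grows. Table 1 collects these bounds.

**Table 1.** Margins on the tasks of Section 3, for architectures and kernels chosen independently of the template. Images have $m$ pixels.

| Model | $L$ fixed, $k\to\infty$ | $k=L^L$, $L\to\infty$ |
|---|---|---|
| Nested best-fit SVM of depth $L$ | $\ge 1/20$ | $\ge 1/20$ |
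| Any architecture of depth $j$ and pool size $k^{O(1)}$ | $\le(\ln k)^{-(L-j)/2+o(1)}$ for $j<L$ | $\le m^{-1/4+o(1)}$ for $j=o(L)$ |
| Any positive definite kernel | $\le\exp(-\Omega((\ln k)^L))$ | $\le\exp(-m^{1/2-o(1)})$ |

### 1.1 Background

The kernel $\mathbb 1\{X=Z\}$ separates every labeling of a finite set, so separability alone does not distinguish good kernels from bad ones. The margin does, and it is the criterion by which [1] compares best-fit kernels with data augmentation. The counterpart of the SVM normalization for a network is a bound on the norms of its weights. For $\ell_1$-bounded networks without pooling, such bounds control generalization independently of the width [2]. We use this normalization throughout.

### 1.2 Related Work

**Best-Fit and Hierarchical Kernels.** Maximizing over transformations goes back at least to jittering kernels [3]. For a finite group, the best-fit linear kernel is positive definite on the whole space only for reflection groups [4]. Hilbert embeddings of the associated orbit spaces are studied in [5, 6]. Balcan, Blum and Srebro [7] showed that general similarity functions can have much larger margins than positive definite kernels. Maxima over the positions of parts are standard in vision [8, 9]. The analyses of convolutional kernels in [10, 11] concern positive definite kernels without max pooling. Our lower bounds also cover nonconvex models with learned filters.

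**Sample Complexity of Max Pooling.** The closest result is that of Vardi, Shamir and Srebro [12], who build on [13]. For one convolutional layer followed by one pooling layer, they show that a factor $\ln k$ is necessary and sufficient, up to logarithms of the sample size. The bounds for deep CNNs in [13, 14] involve norms summed over channels, or parameter counts. Covering estimates from multi-instance learning [15] lose a power of $\ln k$ for each maximum, which suggests a bound $(\ln k)^{O(L)}$. To our knowledge, the exact power for $L\ge2$ and the resulting depth hierarchy are new.

**Techniques.** Our upper bound is a relative-entropy version of approximate description length [16]. It uses PAC-Bayes smoothing [17], sparse sampling of trees of maxima and averages [18], and multilevel Monte Carlo [19]. The lower bound in Theorem 1 treats maxima and averages as the moves of an interactive proof, as in [20], and adapts the fingerprinting used in online proofs for the index problem [21]. The tasks in Theorem 2 iterate the quotients by codes of Khot and Naor [22], in the manner of code-based secret sharing [23].

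## 2 Kernels with Maximization at Multiple Spatial Scales

All input sets are finite, as they are for digital images. Their sizes do not enter our upper bounds. Labels are $\pm1$. As in [1], a kernel is called positive definite if its Gram matrices are positive semidefinite.

### 2.1 Nested Best-Fit Kernels

Let $K_0$ be a positive definite kernel on a set $\mathcal X_0$ of patches, with $K_0(X,X)\le1$. An element of $\mathcal X_\ell:=\mathcal X_{\ell-1}^{R_\ell}$ consists of $R_\ell$ parts $X^{(1)},\dots,X^{(R_\ell)}$. Given a group $\mathcal G_\ell$ acting on $\mathcal X_{\ell-1}$, define

$$K_\ell(X,Z):=\frac1{R_\ell}\sum_{r=1}^{R_\ell}\ \max_{T\in\mathcal G_\ell}K_{\ell-1}\big(TX^{(r)},Z^{(r)}\big).\tag{1}$$

We call $K_L$ a *nested best-fit kernel* of depth $L$. It has pool size $k$ if $R_\ell\le k$ and $|\mathcal G_\ell|\le k$ for all $\ell$. After normalization, the best-fit kernels of [1] are the case $L=R_1=1$, with the multilayer local kernel serving as $K_0$.

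### 2.2 Max-Pooling Architectures

**Definition 1.** An *architecture* of depth $L\ge1$ and pool size $k\ge2$ consists of sets $\mathcal X_0,\dots,\mathcal X_L$, a positive definite kernel $K_0$ on $\mathcal X_0$ with $K_0(X,X)\le1$, and at most $k$ *pools* for each layer $\ell\in[L]$. A pool is a nonempty set of at most $k$ maps $\mathcal X_\ell\to\mathcal X_{\ell-1}$.

Let $\mathcal F_0$ be the unit ball of the reproducing kernel Hilbert space of $K_0$. Let $\mathcal U_\ell$ be the set of *units*

$$X\mapsto\sigma\Big(\max_{T\in\mathcal T}f(TX)\Big),$$

where $\mathcal T$ is a pool of layer $\ell$, $f\in\mathcal F_{\ell-1}$, and $\sigma:[-1,1]\to[-1,1]$ is 1-Lipschitz. Let $\mathcal F_\ell$ be the convex hull of $\mathcal U_\ell$. The *margin* of $f\in\mathcal F_L$ at $(X,y)$ is $yf(X)$.

The maps are arbitrary, so they may translate, rotate, crop or apply a fixed feature extractor.

**Example 1.** Consider a ReLU CNN with $L$ max-pooling layers, whose filters, pooling windows and output layer each span at most $k$ positions. Suppose that its patches and first-layer filters have $\ell_2$ norm at most one, and that all later filters and the output weights have $\ell_1$ norm at most one. Then its output lies in $\mathcal F_L$, whatever the number of channels. Each position within a filter corresponds to one pool of the layer below.

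**Lemma 1.** *For every nested best-fit kernel $K_L$, there is an architecture of the same depth and pool size such that $\mathcal F_L$ contains every function $\sum_i\alpha_iK_L(\cdot,Z_i)+b$ with $\sum_i|\alpha_i|+|b|\le1$.*

*Proof.* Take the pools $\{X\mapsto TX^{(r)}:T\in\mathcal G_\ell\}$ for $r\in[R_\ell]$. Since $K_0(\cdot,Z)\in\mathcal F_0$, induction on (1) gives $K_L(\cdot,Z)\in\mathcal F_L$. The class $\mathcal F_L$ is convex, closed under negation, and contains the constants $\pm1$. ∎

Suppose that the Gram matrix is positive definite and the hard-margin SVM has geometric margin $\rho$. Its dual variables sum to $\rho^{-2}$, and its offset is at most $1+\rho^{-2}$ in absolute value. After rescaling, it has margin at least $\rho^2/3$ on the sample in the sense of Definition 1.

### 2.3 Sample Complexity

For $0<\epsilon\le1$, put

$$\Gamma_L(k,\epsilon):=\frac1{\epsilon^2}\Big[C_0\Big(L+\ln\frac1\epsilon\Big)^2\ln k\Big]^L,$$

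where $C_0$ is the absolute constant fixed in Appendix B.

**Theorem 1.** *Let $L\ge1$ and $k\ge2$.*

*(a) Let $\gamma,\eta,\delta\in(0,1]$ and $\epsilon=\gamma/(4\sqrt{\ln(8/\eta)})$. Consider any architecture of depth $L$ and pool size $k$, and $n\ge2\eta^{-2}\big(\Gamma_L(k,\epsilon)+\ln(1/\delta)\big)$ i.i.d. samples from any distribution. With probability at least $1-\delta$, every $f\in\mathcal F_L$ satisfies*

$$\mathbb P\big(yf(X)<\gamma/2\big)\le\frac1n\#\{i:y_if(X_i)<\gamma\}+\eta .$$

*(b) For every $0<\gamma\le2^{-L-1}$, some architecture of depth $L$ and pool size $k$ has*

$$n_*\ge\frac1{8\gamma^2}\Big(\frac{\lfloor\log_2k\rfloor}{4}\Big)^L$$

*inputs on which $\mathcal F_L$ realizes every labeling with margin $\gamma$. Hence any learner given at most $n_*/2$ samples has expected error at least $1/4$ on some distribution that $\mathcal F_L$ separates with margin $\gamma$.*

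*Outline of proof.* We replace $f$ by a random approximation whose law is close to a fixed prior in relative entropy. Averaging $O(\ln k)$ copies makes the approximation accurate on a whole pool at once. A telescoping sum over accuracies then handles arbitrarily many channels. For (b), we show that each layer can store $\lfloor\log_2k\rfloor$ times as many words as the layer below it. The details are in Appendix B.

**Remark.** For fixed $L$, small constant error and $\gamma\le2^{-L-1}$, the worst-case sample complexity lies between $c_L(\ln k)^L/\gamma^2$ and $C_L(\ln k)^L\ln^{2L}(2/\gamma)/\gamma^2$. At a fixed margin it is $\Theta((\ln k)^L)$.

## 3 The Benefit of Composition

### 3.1 Strokes Deformed at Multiple Spatial Scales

Fix $L\ge1$ and $k\ge(1500L)^4$. Choose a prime $q\in[750L,1500L]$, and set $R=2\lceil3L\ln k\rceil$ and $M=R^L$. For $a\in\mathbb Z_q$, let $|a|$ be its cyclic distance from zero.

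An image has $M$ rows and $q$ columns, so it has $m=qM$ pixels. In each row, 20 cyclically consecutive pixels equal one and the others equal zero. We identify the image with the vector $X\in\mathbb Z_q^M$ of starting columns. The normalized inner product of two rows starting at $a$ and $b$ is $\kappa(a-b)$, where

$$\kappa(a):=\max\{0,\,1-|a|/20\}.$$

The rows are divided into $R$ bands, each band into $R$ smaller bands, and so on for $L$ scales. A vector $c\in\mathbb Z_q^R$ acts on a band by translating its $r$-th sub-band horizontally by $c_r$ pixels. The admissible vectors form the following subspace, which Appendix C obtains by a random choice.

**Lemma 2.** *There is a subspace $\mathcal C\subset\mathbb Z_q^R$ with $|\mathcal C|\le k$ such that:*

1. *for every nonzero $c\in\mathcal C$ and every $b\in\mathbb Z_q$, at most $R/(2L)$ indices $r$ have $|c_r+b|<25$;*
2. *every nonzero vector of $\mathcal C^\perp$ has at least $D$ nonzero entries, where $D\ge\ln k/(16\ln q)$.*

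In (1), let $K_0$ be the normalized linear kernel on bands of $R$ rows. Take $\mathcal G_\ell=\mathcal C$ for all $\ell$, $R_\ell=R$ for $\ell<L$, and $R_L=1$. This kernel has pool size $k$. It satisfies $K_L(X,Z)=F_L(X-Z)$, where $F_0=\kappa$ and

$$F_\ell(z)=\max_{c\in\mathcal C}\frac1R\sum_{r=1}^RF_{\ell-1}\big(z^{(r)}+c_r\mathbf 1\big),\qquad z\in\mathbb Z_q^{R^\ell}.\tag{2}$$

Define groups $G_0=\{0\}$ and $G_\ell=\{(g_r+c_r\mathbf 1)_{r\in[R]}:g_r\in G_{\ell-1},\ c\in\mathcal C\}$. Unrolling (2) gives

$$K_L(X,Z)=\max_{g\in G_L}\frac1M\sum_{i=1}^M\kappa(X_i+g_i-Z_i).\tag{3}$$

Thus $K_L$ is symmetric and invariant under $G_L$.

Let $\zeta$ equal $1$ on the upper half of the rows and $-1$ on the lower half. For a *template* $\theta\in\mathbb Z_q^M$, the task $\mathcal D_\theta$ is the law of $(X,y)$ with

$$X=\theta+g+2y\zeta+\xi,\tag{4}$$

where $y\in\{\pm1\}$, $g\in G_L$ and $\xi\in\{0,1\}^M$ are independent and uniform. The label determines how the two halves of the stroke are offset, $g$ deforms the stroke, and $\xi$ jitters each row.

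### 3.2 A Depth Hierarchy for Margins

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for the tasks above, with $N=(c_0\ln k/\ln(2L))^L$.*

*(a) For every $\theta$, the kernel $K_L$ is positive definite on the support of $\mathcal D_\theta$. Its hard-margin SVM, trained on any one sample from each class and normalized as in Lemma 1, has margin at least $1/20$ on the entire support. One kernel evaluation takes $O(km)$ operations.*

*(b) Consider any architecture on these images that does not depend on $\theta$, with depth $j\ge1$ and pool size $k'$. Let $\gamma\in(0,1]$ satisfy $6\Gamma_j(k',\gamma/2)+7<N$. Then, for all but a fraction $e^{-N}$ of the templates, no $f\in\mathcal F_j$ has $\mathbb P_{\mathcal D_\theta}(yf(X)\ge\gamma)\ge3/4$.*

*(c) Let $K$ be any kernel that does not depend on $\theta$, is positive definite on all the images, and has $K(X,X)\le1$. For all but a fraction $e^{-N}$ of the templates, every $f$ in its Hilbert space and every offset $b$ satisfy $\mathbb E_{\mathcal D_\theta}[y(f(X)+b)]\le e^{-N/2}\|f\|_K$.*

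*Outline of proof.* The first property of $\mathcal C$ forces the maxima in (2) to recover the true relative deformation. On each task, $K_L$ therefore equals the linear kernel of the undeformed images. The second property forces every invariant Fourier character that depends on the label to involve at least $D^L$ rows, and the jitter damps such characters by $e^{-N}$. An accurate classifier must then carry $\Omega(N)$ bits of information about $\theta$. The approximation behind Theorem 1 shows that $j$ layers cannot carry so many at margin $\gamma$. The details are in Appendix C.

We say that an architecture *attains margin $\gamma$* if, for at least half of the templates, it contains a function with $\mathbb P_{\mathcal D_\theta}(yf(X)\ge\gamma)\ge3/4$. By part (b), this requires

$$N\le6\Gamma_j(k',\gamma/2)+7.\tag{5}$$

**Corollary 1.** *Fix $1\le j<L$ and let $k\to\infty$.*

1. *If an architecture of depth $j$ and pool size $k^{O(1)}$ attains margin $\gamma$, then $\gamma=O\big((\ln\ln k)^j(\ln k)^{-(L-j)/2}\big)$.*
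2. *Attaining a fixed margin $\gamma\le1/20$ at depth $j$ requires a pool size $k'$ with $\ln k'=\Omega((\ln k)^{L/j})$. If $j$ divides $L$, then $\ln k'=O((\ln k)^{L/j})$ suffices.*

*Proof.* For the first claim we may assume $\gamma\ge(\ln k)^{-L}$. Then (5) gives $(\ln k)^L=O(\gamma^{-2}(\ln k)^j(\ln\ln k)^{2j})$. For fixed $\gamma$, (5) gives $(\ln k)^L=O((\ln k')^j)$.

If $L=jh$, merge each run of $h$ consecutive scales. That is, replace $R$ by $R^h$ and $\mathcal C$ by $G_h$. The group $G_L$ and the kernel (3) do not change, and the depth becomes $j$. Both $R^h$ and $|G_h|$ are at most $k^{2R^{h-1}}=\exp(O((\ln k)^h))$. Theorem 2(a) and Lemma 1 finish the proof. ∎

For fixed $L$ the images have only $m=\Theta((\ln k)^L)$ pixels, so the optimal pool size at a depth $j$ dividing $L$ is $\exp(\Theta(m^{1/j}))$. When the depth grows, the pools can be smaller than the image.

**Corollary 2.** *Let $k=L^L$ and $L\to\infty$. Then $L=\Theta(\ln m/\ln\ln m)$, and $K_L$ can be evaluated in $m^{3/2+o(1)}$ operations. Architectures of depth $o(L)$ and pool size $m^{O(1)}$ attain margin at most $m^{-1/4+o(1)}$. Theorem 2(c) holds with $N=m^{1/2-o(1)}$.*

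*Proof.* Here $R=\Theta(L^2\ln L)$, so $m=L^{(2+o(1))L}$ and $N=L^{(1-o(1))L}$. For $\gamma\ge1/m$ and $j=o(L)$, we have $\Gamma_j(k',\gamma/2)\le\gamma^{-2}(\ln m)^{O(j)}=\gamma^{-2}m^{o(1)}$. Now apply (5). ∎

**Remark.** These lower bounds concern margins, and they do not bound the error of the sign of $f$. That restriction is necessary, since the kernel $\mathbb 1\{X=Z\}$ separates every $\mathcal D_\theta$ with margin $q^{-M/2}$. For fixed $L$ this margin is $\exp(-O((\ln k)^L))$, so the exponent in Theorem 2(c) has the right order.

## 4 Concluding Remarks

For norm-bounded models of fixed depth, a layer of maximization costs a factor of about $\ln k$ in worst-case sample complexity. At constant margin, it cannot be replaced by more channels, a richer base kernel or polynomially larger pools. SVMs can obtain this benefit by nesting the best-fit construction. On our tasks they remain convex while doing so, because the kernel is positive definite on each task. Theorem 2(c) shows that requiring positive definiteness on all images would destroy the margin. The tasks are constructed, and we make no claim about the size of the gain on natural images.

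## A Supporting Definitions and Lemmas

The letter $C$ denotes absolute constants that may change from line to line. The sub-Gaussian norm is $\|V\|_\psi:=\inf\{s>0:\mathbb Ee^{V^2/s^2}\le2\}$.

**Lemma 3.**

1. *$\mathbb E|V|\le\|V\|_\psi\le2\|V\|_\infty$, and $\mathbb P(|V|\ge t)\le2\exp(-t^2/\|V\|_\psi^2)$.*
2. *For independent $V_i$, $\|\sum_i(V_i-\mathbb EV_i)\|_\psi^2\le C\sum_i\|V_i\|_\psi^2$.*
3. *For arbitrary $V_1,\dots,V_k$, $\|\max_i|V_i|\|_\psi\le\sqrt{\log_2(2k)}\,\max_i\|V_i\|_\psi$.*

*Proof.* Part 1 follows from the definition, Jensen's inequality and Markov's inequality. Part 2 is in [24, Section 2.6]. For part 3, let $s=\max_i\|V_i\|_\psi$ and $p=\log_2(2k)$. Jensen's inequality gives $\mathbb E\exp(\max_iV_i^2/(ps^2))\le(2k)^{1/p}=2$. ∎

Relative entropy $\mathrm{KL}(Q\|\Pi)$ is additive over product measures, is convex in $Q$, and does not increase when the same map is applied to both measures. It satisfies the Donsker–Varadhan inequality

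$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^\varphi.\tag{6}$$

Taking $\varphi=\mathbb 1_E\ln(1/\Pi(E))$ for an event $E$ gives

$$Q(E)\ln\frac1{\Pi(E)}\le\mathrm{KL}(Q\|\Pi)+\ln2.\tag{7}$$

**Definition 2.** A class $\mathcal F\subset\mathbb R^{\mathcal X}$ is *$(B,\epsilon)$-compressible* if there is a probability measure $\Pi$ on $\mathbb R^{\mathcal X}$, the prior, such that every $f\in\mathcal F$ has a random approximation $\hat f$ with

$$\mathrm{KL}(\mathrm{law}(\hat f)\|\Pi)\le B\qquad\text{and}\qquad\|\hat f(X)-f(X)\|_\psi\le\epsilon\ \text{ for each }X\in\mathcal X.$$

The class *has cost $B$ down to $\epsilon$* if it is $(B/\tau^2,\tau)$-compressible for every $\tau\in[\epsilon,1]$.

## B Proof of Theorem 1

**Lemma 4.** *There are absolute constants $A\ge2$ and $C$ such that, for $B\ge1$ and $\epsilon\in(0,1]$:*

1. *$\mathcal F_0$ has cost $2$ down to $\epsilon$;*
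2. *if $\mathcal F_{\ell-1}$ has cost $B$ down to $\epsilon/A$, then $\mathcal U_\ell$ has cost $CB\ln k$ down to $\epsilon$;*
3. *if $\mathcal U_\ell$ has cost $B$ down to $\epsilon/A$, then $\mathcal F_\ell$ has cost $CB\ln^2(A/\epsilon)$ down to $\epsilon$.*

*Proof.* Fix $\tau\in[\epsilon,1]$.

*Part 1.* Write $f=\langle w,\phi(\cdot)\rangle$, where $\phi$ is a finite-dimensional feature map of $K_0$, $\|w\|\le1$ and $\|\phi(X)\|\le1$. Replace $w$ by a sample from $\mathcal N(w,\tau^2I/4)$, and use the prior induced by $\mathcal N(0,\tau^2I/4)$. The relative entropy is at most $2/\tau^2$. The error at each input is a centered Gaussian with standard deviation at most $\tau/2$, so its norm is at most $\sqrt{8/3}\,\tau/2\le\tau$.

*Part 2.* Put $\tau'=\tau/A$ and $s=\lceil\log_2(2k)\rceil$. The 1-Lipschitz maps $[-1,1]\to[-1,1]$ contain a $\tau'$-net of size $e^{C/\tau'}$ in the uniform norm [25]. Extend its members to 1-Lipschitz functions on $\mathbb R$.

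Consider the unit $u(X)=\sigma(\max_{T\in\mathcal T}f(TX))$. Choose $\tilde\sigma$ in the net within $\tau'$ of $\sigma$. Let $\bar f$ be the average of $s$ independent approximations of $f$ at accuracy $\tau'$, and define

$$\hat u(X)=\tilde\sigma\Big(\max_{T\in\mathcal T}\bar f(TX)\Big).$$

Since $|\mathbb E\bar f-f|\le\tau'$ everywhere,

$$|\hat u(X)-u(X)|\le2\tau'+\max_{T\in\mathcal T}|\bar f(TX)-\mathbb E\bar f(TX)|.$$

Each term in the maximum has norm at most $C\tau'/\sqrt s$ by Lemma 3(2). Lemma 3(3) then gives $\|\hat u(X)-u(X)\|_\psi\le C_1\tau'$, with $C_1$ independent of $A$. This is at most $\tau$ if $A\ge C_1$.

For the prior, draw the pool and the net element uniformly, draw $s$ independent functions from the prior of $\mathcal F_{\ell-1}$, and apply the same formula. The relative entropy is at most

$$\frac{sB}{\tau'^2}+\ln k+\frac C{\tau'}\le\frac{CA^2B\ln k}{\tau^2}.$$

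*Part 3.* Write $f\in\mathcal F_\ell$ as $f=\mathbb Eu$, where $u$ is a finitely supported random unit. Let $J\ge1$ be an integer with $2^{-J}\ge\epsilon/A$. Given $u$, let $\hat u_1,\dots,\hat u_J$ be independent approximations of $u$ at accuracies $2^{-1},\dots,2^{-J}$. Put $\hat u_0=0$ and $\Delta_i=\hat u_i-\hat u_{i-1}$.

For each $X$, the triangle inequality gives $\|\Delta_i(X)\|_\psi\le4\cdot2^{-i}$ conditionally on $u$, and hence unconditionally. Define

$$\hat f=\sum_{i=1}^J\frac1{s_i}\sum_{p=1}^{s_i}\Delta_{i,p},\qquad s_i=J4^{J-i},$$

where all the $\Delta_{i,p}$ are independent and $\Delta_{i,p}$ has the law of $\Delta_i$. In particular, each copy uses a fresh $u$. The means telescope, so $|\mathbb E\hat f-f|=|\mathbb E(\hat u_J-u)|\le2^{-J}$. By Lemma 3(2),

$$\|\hat f(X)-\mathbb E\hat f(X)\|_\psi^2\le C\sum_{i=1}^J\frac{4^{-i}}{s_i}=C4^{-J}.$$

Thus $\|\hat f(X)-f(X)\|_\psi\le C_22^{-J}$, for a constant $C_2\ge2$ independent of $A$.

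Given $u$, the pair $(\hat u_i,\hat u_{i-1})$ has relative entropy at most $2\cdot4^iB$ from the product of the corresponding priors, where the prior for $\hat u_0$ is a point mass. These priors do not depend on $u$, so by convexity the same bound holds after averaging over $u$. The total relative entropy of $\hat f$ is therefore at most $\sum_i2s_i4^iB=2J^24^JB$.

Take the least $J$ with $C_22^{-J}\le\tau$. Then $2^{-J}>\tau/(2C_2)\ge\epsilon/A$, provided $A\ge2C_2$. The relative entropy is at most $CB\ln^2(A/\epsilon)/\tau^2$. Setting $A=\max\{C_1,2C_2\}$ completes the proof. ∎

**Lemma 5.** *For a sufficiently large absolute constant $C_0$, the class $\mathcal F_L$ is $(\Gamma_L(k,\epsilon),\epsilon)$-compressible for every $\epsilon\in(0,1]$.*

*Proof.* Put $\epsilon_\ell=\epsilon A^{-2(L-\ell)}$. The class $\mathcal F_0$ has cost 2 down to $\epsilon_0$. By Lemma 4, passing from $\mathcal F_{\ell-1}$ down to $\epsilon_{\ell-1}$ to $\mathcal F_\ell$ down to $\epsilon_\ell$ multiplies the cost by at most

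$$C\ln k\,\ln^2(A/\epsilon_\ell)\le C\big(L+\ln(1/\epsilon)\big)^2\ln k.$$

Multiplying these $L$ factors gives the claim. ∎

*Proof of Theorem 1(a).* Take the prior $\Pi$ and the approximations from Lemma 5. By the choice of $\epsilon$, we have $\mathbb P(|\hat f(X)-f(X)|\ge\gamma/4)\le\eta/4$ for each $X$. Hence, for each $(X,y)$,

$$\mathbb 1\{yf(X)<\tfrac\gamma2\}-\tfrac\eta4\ \le\ \mathbb P\big(y\hat f(X)<\tfrac{3\gamma}4\big)\ \le\ \mathbb 1\{yf(X)<\gamma\}+\tfrac\eta4.\tag{8}$$

For a fixed function $h$, let $W(h)$ be the probability of the event $yh(X)<3\gamma/4$ minus its frequency in the sample. Hoeffding's lemma gives $\mathbb Ee^{\lambda W(h)}\le e^{\lambda^2/(8n)}$. Take $\lambda=2n\eta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the sample satisfies

$$\ln\mathbb E_{h\sim\Pi}\,e^{\lambda W(h)}\le\frac{\lambda^2}{8n}+\ln\frac1\delta .$$

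On this event, (6) gives, for all $f\in\mathcal F_L$ at once,

$$\mathbb EW(\hat f)\le\frac{\Gamma_L(k,\epsilon)+\ln(1/\delta)}{2n\eta}+\frac\eta4\le\frac\eta2.$$

Combining this with (8) proves the claim. ∎

*Proof of Theorem 1(b).* Put $t=\lfloor\log_2k\rfloor$, $n_0=\lfloor(2^{L+1}\gamma)^{-2}\rfloor\ge1$, $a=n_0^{-1/2}$ and $n_\ell=n_0t^\ell$. Let $\mathcal X_0=[n_0]\times\mathbb F_2^t$, with $K_0(X,Z)=\mathbb 1\{X=Z\}$. Let $\mathcal X_\ell$ consist of the arrays $(X[r,v])_{r,v\in\mathbb F_2^t}$ with entries in $\mathcal X_{\ell-1}$. There is one pool $\{X\mapsto X[r,v]:v\in\mathbb F_2^t\}$ for each row $r$.

We construct inputs $X_{i,v}\in\mathcal X_\ell$ for $i\in[n_\ell]$ and $v\in\mathbb F_2^t$. For each list $s$ of $n_\ell$ words in $\mathbb F_2^t$, we also construct $f_s\in\mathcal F_\ell$ such that

$$f_s(X_{i,v})=a\ \text{ if }v=s_i,\qquad 0\le f_s(X_{i,v})\le(1-2^{-\ell})a\ \text{ otherwise}.\tag{9}$$

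For $\ell=0$, take $X_{i,v}=(i,v)$ and $f_s(i,v)=a\mathbb 1\{v=s_i\}$. This function has norm one.

Suppose that (9) holds at layer $\ell$. Index the words of a new list $s$ by $(i,p)\in[n_\ell]\times[t]$. For each $r\in\mathbb F_2^t$, define a shorter list $s^r$ by

$$s^r_i=\big(\langle s_{i,1},r\rangle,\dots,\langle s_{i,t},r\rangle\big),$$

and set

$$f_s(X)=2^{-t}\sum_r\max_vf_{s^r}(X[r,v]).$$

This function lies in $\mathcal F_{\ell+1}$. Define the input $X_{(i,p),w}$ by letting its $(r,v)$ entry be $X_{i,v^*}$, where $v^*$ is $v$ with its $p$-th bit replaced by $\langle w,r\rangle$.

If $\langle w,r\rangle=\langle s_{i,p},r\rangle$, then the choice $v=s_i^r$ shows that the maximum in row $r$ equals $a$. Otherwise every $v^*$ differs from $s^r_i$, and the maximum lies in $[0,(1-2^{-\ell})a]$. The first case occurs for all $r$ if $w=s_{i,p}$, and for exactly half of them if $w\ne s_{i,p}$. This proves (9) at layer $\ell+1$.

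Given a labeling of the $n_*=n_L$ inputs $X_{i,0}$, choose $s_i=0$ exactly when the label is positive. Subtract $b=(1-2^{-L-1})a$ from $f_s$ by using the activation $z\mapsto\max\{z-b,-1\}$ in the last layer. The resulting margin is at least $2^{-L-1}a\ge\gamma$. Since $n_0\ge\frac12(2^{L+1}\gamma)^{-2}$, the stated bound on $n_*$ follows.

Finally, draw the labeling uniformly at random and use the uniform distribution on these inputs. With at most $n_*/2$ samples, a test input is unseen with probability at least $1/2$. Its label is then independent of the sample, so the expected error is at least $1/4$. Some fixed labeling has at least this expected error. ∎

## C Proof of Theorem 2

*Proof of Lemma 2.* Put $t=\lfloor\log_qk\rfloor\ge4$ and $D=\lfloor t/4\rfloor\ge t/8\ge\ln k/(16\ln q)$. Let $\mathcal C$ be the column space of a uniformly random matrix $H\in\mathbb Z_q^{R\times t}$. Then $|\mathcal C|\le q^t\le k$.

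For $z\ne0$, the vector $Hz$ is uniform. For fixed $b$, the number of indices with $|(Hz)_r+b|<25$ is therefore binomial with mean $49R/q$. By the Chernoff bound, it exceeds $R/(2L)$ with probability at most

$$(98eL/q)^{R/(2L)}\le e^{-R/(2L)}\le k^{-3}.$$

There are at most $qk\le k^2$ pairs $(z,b)$, so the first property fails with probability at most $1/k$.

A fixed $v\ne0$ lies in $\mathcal C^\perp$ with probability $q^{-t}$. Since $R\le7L\ln k$, we have $eR/D\le112eL\ln q\le q^2$. The number of vectors with at most $D$ nonzero entries is thus at most

$$\binom RDq^D\le q^{3D}\le q^{t-1}.$$

The second property fails with probability at most $1/q$. As $1/k+1/q<1$, some $H$ has both properties. ∎

**Lemma 6.** *Let $0\le\ell\le L$, and let $z\in\mathbb Z_q^{R^\ell}$ satisfy $|z_i|\le5$ for all $i$. Then:*

1. *$F_\ell(z+b\mathbf 1)\le\ell/(2L)$ whenever $|b|\ge25$;*
2. *$F_\ell(z)=R^{-\ell}\sum_i\kappa(z_i)$.*

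*Proof.* Both claims hold for $\ell=0$. Assume that they hold for $\ell-1$, and note that $0\le F_{\ell-1}\le1$.

Evaluate (2) at $z+b\mathbf 1$, for an arbitrary $b$. If $c\ne0$, then by Lemma 2 all but a fraction $1/(2L)$ of the sub-bands have $|c_r+b|\ge25$. The average for this $c$ is therefore at most

$$\frac1{2L}+\frac{\ell-1}{2L}=\frac\ell{2L}\le\frac12 .$$

If $c=0$ and $|b|\ge25$, the average is at most $(\ell-1)/(2L)$. This proves the first claim. If $c=0$ and $b=0$, the average equals $R^{-\ell}\sum_i\kappa(z_i)\ge3/4$, so it is the maximum. This proves the second. ∎

*Proof of Theorem 2(a).* Fix a representation (4) of each point in the support. For two such points, $X-X'=(g-g')+z$ with $z=2(y-y')\zeta+\xi-\xi'$. By invariance and Lemma 6,

$$K_L(X,X')=F_L(z)=\frac1M\sum_i\kappa(z_i).$$

This is the normalized inner product of the images $X-g$ and $X'-g'$, so $K_L$ is positive definite on the support.

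If $y=y'$, then $|z_i|\le1$ for all $i$, and $K_L(X,X')\ge19/20$. If $y\ne y'$, then $3\le|z_i|\le5$ for all $i$, and $K_L(X,X')\le17/20$. The diagonal of $K_L$ equals one. The SVM trained on $X_+$ and $X_-$ therefore has zero offset, and its normalized form is

$$\tfrac12\big(K_L(\cdot,X_+)-K_L(\cdot,X_-)\big).$$

Its margin is at least $1/20$ on the support.

To evaluate the kernel, tabulate (2) from the bottom up, for every band and each of its $q$ common shifts. There are $O(M/R)$ bands with more than one row, and each requires $O(qkR)$ operations. The total is $O(km)$. ∎

For a function $h$ from $\mathbb Z_q^M$ to a Euclidean space, define $(Sh)(\theta):=\mathbb E_{\mathcal D_\theta}[y\,h(X)]$.

**Lemma 7.** *If $c_0$ is a sufficiently small absolute constant and $\|h(X)\|\le1$ for all $X$, then $\mathbb E_\theta\|(Sh)(\theta)\|^2\le e^{-2N}$, where $\theta$ is uniform.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/q}$. By (4), $S$ is a convolution operator. It multiplies the character $X\mapsto\omega^{\langle u,X\rangle}$ by

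$$\mu(u)=\mathbb 1\{u\in G_L^\perp\}\cdot\frac{\omega^{2\langle u,\zeta\rangle}-\omega^{-2\langle u,\zeta\rangle}}2\cdot\prod_{i=1}^M\frac{1+\omega^{u_i}}2 .$$

Suppose that $u\in G_\ell^\perp$ with $\ell\ge1$. By the definition of $G_\ell$, each block $u^{(r)}$ lies in $G_{\ell-1}^\perp$, and the vector $v\in\mathbb Z_q^R$ of block sums lies in $\mathcal C^\perp$.

We claim that if $v\ne0$, then $u$ has at least $D^\ell$ nonzero entries. For $\ell=1$, we have $u=v$, and this is Lemma 2. For $\ell>1$, Lemma 2 gives at least $D$ blocks with nonzero sum. Each of these has a nonzero vector of block sums of its own, so by induction it has at least $D^{\ell-1}$ nonzero entries.

If $\mu(u)\ne0$, then $u\in G_L^\perp$ and $\langle u,\zeta\rangle\ne0$. Since $R$ is even, $\zeta$ is constant on each of the $R$ top blocks, and so $v\neq0$. Every nonzero $u_i$ contributes a factor of modulus at most $\cos(\pi/q)\le e^{-4/q^2}$. Hence

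$$|\mu(u)|\le\exp(-4D^L/q^2).$$

Since $\ln q\le11\ln(2L)$ and $q^2\le1500^{2L}$, we have $4D^L/q^2\ge N$ for a small absolute $c_0$. Parseval's identity, applied to each coordinate of $h$, completes the proof. ∎

*Proof of Theorem 2(b).* By Lemma 5, $\mathcal F_j$ is $(\Gamma,\gamma/2)$-compressible with $\Gamma=\Gamma_j(k',\gamma/2)$. Its prior $\Pi$ does not depend on $\theta$. With $\operatorname{sgn}0:=1$, put

$$E_\theta=\{h:(S\operatorname{sgn}h)(\theta)\ge1/4\}.$$

By Lemma 7, each fixed $h$ belongs to $E_\theta$ for at most a fraction $16e^{-2N}$ of the templates. Thus $\mathbb E_\theta\,\Pi(E_\theta)\le16e^{-2N}$. By Markov's inequality, $\Pi(E_\theta)\le16e^{-N}$ for all but a fraction $e^{-N}$ of the templates.

Fix such a template, and suppose that some $f\in\mathcal F_j$ has $\mathbb P_{\mathcal D_\theta}(yf(X)\ge\gamma)\ge3/4$. At each input, $|\hat f(X)-f(X)|\ge\gamma$ has probability at most $2e^{-4}<1/16$. So $\operatorname{sgn}\hat f(X)=y$ with probability at least $11/16$, and

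$$\mathbb E_{\hat f}\,(S\operatorname{sgn}\hat f)(\theta)\ge3/8.$$

The quantity being averaged is at most one, so $\mathbb P(\hat f\in E_\theta)\ge1/6$. Inequality (7) now gives

$$\tfrac16(N-\ln16)\le\Gamma+\ln2 .$$

Hence $N<6\Gamma+7$, contrary to the hypothesis. ∎

*Proof of Theorem 2(c).* Let $\phi$ be the canonical feature map of $K$, so that $\|\phi(X)\|\le1$. By Lemma 7 and Markov's inequality, $\|(S\phi)(\theta)\|\le e^{-N/2}$ for all but a fraction $e^{-N}$ of the templates. For these templates, since $\mathbb Ey=0$,

$$\mathbb E_{\mathcal D_\theta}[y(f(X)+b)]=\langle f,(S\phi)(\theta)\rangle_K\le e^{-N/2}\|f\|_K.\qquad∎$$
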